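# The exact information loss from edge differential privacy in weighted directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted $p_0$ model, an estimator computed from a differentially private bi-degree sequence is known to be consistent and asymptotically normal. We determine when a private release can replace the network for every statistical purpose, in the sense of Le Cam. For $n$ nodes with degrees of order $D\gg\log n$, an $\epsilon$-edge differentially private release with this property exists if and only if $D\sinh^2(\epsilon/4)/\sqrt n\to\infty$. In dense networks the condition is $\epsilon\gg n^{-1/4}$. We also find the exact limit of the smallest Le Cam distance over all private mechanisms. It is obtained at every density for binary edges, and at all but $q-2$ density exponents for $q$ weight levels. The discrete Laplace release of the bi-degree sequence is exactly optimal in dense networks. In sparser weighted networks the optimum is attained by clipping the weights, at a level that changes at degrees $n^{1/2},n^{3/4},n^{5/6},\dots$

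## 1 Introduction

Data on who contacts, cites or pays whom form a directed network, and the edges often carry weights. The activity of the nodes usually varies widely. Holland and Leinhardt (1981) modelled this variation by giving each node a sending parameter and a receiving parameter. Asymptotic theory with one parameter per degree was developed by Chatterjee, Diaconis and Sly (2011) for undirected graphs, by Yan, Leng and Zhu (2016) for the directed $p_0$ model, and by Zhang et al. (2016) for finitely many weight levels.

Individual edges are often confidential. Differential privacy [Dwork et al. (2006)] limits what a release can reveal about any one of them. Hay et al. (2009) applied it to degree data. Karwa and Slavković (2016) proved consistency and asymptotic normality of an estimator based on noisy degrees. Yan (2021) did so for directed graphs without denoising, and Wang et al. (2020) treated weighted directed graphs. Chang et al. (2024) studied estimation from randomly perturbed edges. Mandal and Nandy (2026) found minimax rates in the $\beta$-model up to logarithmic factors; for dense graphs, privacy starts to affect the rate near $\epsilon=n^{-1/2}$. Xia and Gu (2026) developed private inference for paired comparisons.

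Each of these results concerns a particular procedure or loss. A curator, however, publishes once and does not know which analyses will follow. Wang et al. (2020) conclude that the private sequence can be used directly for inference. We ask when this holds for *all* inference, and whether another mechanism could do better. We measure the loss by the Le Cam distance between the release and the original network, and prove three results.

1. We find the asymptotic likelihood ratio between the whole noisy bi-degree sequence and the true one. When it tends to one, every limit theorem for the true sequence holds for the private sequence.
2. We give a necessary and sufficient condition, over all mechanisms, for the loss to vanish.
3. We compute the minimal loss in the critical window and construct a mechanism that attains it. The answer depends on an effective largest weight, which is determined by the density.

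Private sampling of data close in total variation to real data was studied for independent records by Raskhodnikova et al. (2021) and Cheu and Nayak (2024). There the output is smaller than the input, whereas we turn one network into another of the same size. Two ideas come from sample amplification [Axelrod et al. (2024)]: resampling given a sufficient statistic, and the fact that a relative change of variance $o(k^{-1/2})$ is invisible in dimension $k$. The optimality of geometric noise for a single count is due to Ghosh, Roughgarden and Sundararajan (2012). The difficulty here is that there are $2n$ dependent degrees, each with variance at most of order $n$. Even for dense binary graphs, the Gaussian approximation to their joint probabilities needs corrections of constant order [Barvinok and Hartigan (2013)]. Our proof does not use such an approximation.

Section 2 describes the model and the privacy criterion. Section 3 gives the mechanism and the main results. Section 4 evaluates the limit formula, Section 5 discusses what remains open, and Section 6 contains the proofs.

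## 2 Model and differential privacy

### 2.1 The weighted $p_0$ model

Fix an integer $q\ge2$. A network is an array $A=(a_{ij})_{1\le i\ne j\le n}$ with entries in $\{0,\dots,q-1\}$. Its bi-degree sequence $d=d(A)\in\mathbb Z^{2n}$ is given by
$$d_i=\sum_{j\ne i}a_{ij},\qquad d_{n+j}=\sum_{i\ne j}a_{ij}.$$
The first $n$ coordinates form the *out side* and the others form the *in side*. A vector is *balanced* if its two sides have equal sums.

For $\theta=(\alpha,\beta)\in\mathbb R^{2n}$, the law $\mathbb P_\theta$ makes the entries independent, with
$$\mathbb P_\theta(a_{ij}=k)\propto e^{k\eta_{ij}},\qquad \eta_{ij}=\alpha_i+\beta_j .$$
Given $d$, the network is uniform among those with that bi-degree sequence.

Fix $B>0$, let $\rho=\rho_n\in(0,1]$ and put
$$\Theta_n=\{\theta:\ |\alpha_i-\log\rho|\le B,\ |\beta_j|\le B\text{ for all }i,j\},\qquad D=n\rho .$$
Expected degrees are of order $D$, and $\rho=1$ is the case of bounded parameters. We assume throughout that $D/\log n\to\infty$. No identifiability constraint is needed.

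Write $\mu_r=\mathbb E_\theta d_r$ and $v_r=\operatorname{Var}_\theta d_r$. Let $\gamma(\eta)$ be the variance of one weight with parameter $\eta$, and set
$$\gamma_n=\min_{|\eta-\log\rho|\le2B}\gamma(\eta)\asymp\rho .$$

### 2.2 Differential privacy

Two networks are neighbors if they differ in the weight of one entry. A mechanism $Q$ is *$(\epsilon,\delta)$-edge differentially private* if
$$Q(S\mid A)\le e^{\epsilon}Q(S\mid A')+\delta$$
for all neighbors $A,A'$ and all events $S$. We allow any sequence $\epsilon=\epsilon_n>0$ and any $\delta=o(\min\{\epsilon,1\})$. The mechanisms we construct have $\delta=0$.

The discrete Laplace law with parameter $\lambda\in(0,1)$ has probabilities proportional to $\lambda^{|x|}$ on $\mathbb Z$, and variance $\sigma^2=2\lambda/(1-\lambda)^2$. Adding it independently to each coordinate of an integer statistic with $\ell_1$-sensitivity $s$ is $s\log(1/\lambda)$-private [Karwa and Slavković (2016)]. Privacy is preserved by post-processing, and budgets add under composition.

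Define the *minimal information loss*
$$\Delta_n=\inf_Q\ \sup_{\theta\in\Theta_n}\mathrm{TV}\big(\mathrm{Law}_\theta(A^*),\mathbb P_\theta\big),$$
where $Q$ ranges over private mechanisms that output a network $A^*$.

By post-processing, $\Delta_n$ is also the smallest Le Cam distance between the network and a private release of any form [Le Cam (1964)]. If $\Delta_n\to0$, every procedure can be run on $A^*$ with a uniformly vanishing change in every risk bounded by one.

We write $\Delta_n^{\rm deg}$ for the same infimum over mechanisms that depend on $A$ only through $d(A)$.

## 3 Main results

### 3.1 A differentially private bi-degree sequence

For a clipping level $m\in\{1,\dots,q-1\}$, let $\kappa(\eta)=\mathbb E_\eta(a-m)_+$. The mechanism $Q_m$ has four steps.

1. *Clip and restore.* If $m=q-1$, put $w=d$ and $\epsilon'=0$. Otherwise put $\epsilon'=\min\{D^{-1/2},\epsilon/2\}$ and proceed as follows.
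   - Place each entry in a pilot set independently with probability $1/2$.
   - Let $z'$ be the bi-degree sequence of the pilot entries plus discrete Laplace noise with parameter $e^{-\epsilon'/(2(q-1))}$.
   - Let $\hat\theta$ minimize the Euclidean distance from $\mu(\theta)$ to $2z'$ over $\Theta_n$.
   - Draw independent Bernoulli variables $\zeta_{ij}$ with means $\min\{\kappa(\hat\eta_{ij}),1\}$, and put $w=d(A\wedge m)+d(\zeta)$.
2. *Add noise.* Put $z=w+e$, where $e$ has independent discrete Laplace coordinates with $\lambda=e^{-(\epsilon-\epsilon')/(2m)}$.
3. *Balance.* Let $s=\sum_{i\le n}z_i-\sum_{j\le n}z_{n+j}$. Repeat $|s|$ times independently: choose an out coordinate uniformly and subtract $\operatorname{sgn}(s)$ from it. Call the result $\tilde z$.
4. *Synthesize.* Draw $A^*$ uniformly among the networks with bi-degree sequence $\tilde z$. If there is none, output the empty network.

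The array $\zeta$ is $\epsilon'$-private, and $d(A\wedge m)$ has sensitivity $2m$. Hence $Q_m$ is $\epsilon$-private. For $m=q-1$, the vector $z$ is exactly the release of Wang et al. (2020).

### 3.2 Asymptotic distribution of the released sequence

Put
$$\Lambda=\sum_{r=1}^{2n}v_r^{-2},\qquad Z(x)=\frac1{\sqrt{2\Lambda}}\sum_{r=1}^{2n}\frac{(x_r-\mu_r)^2-v_r}{v_r^2}.$$
Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Let $\tilde z$ be obtained from $w=d$ by Steps 2 and 3, with any $\lambda$ such that $\sigma^2=O(D/\sqrt n)$. Let $p$ and $\tilde p$ be the probability mass functions of $d$ and $\tilde z$, and put $t=\sigma^2\sqrt{\Lambda/2}$. Uniformly in $\theta\in\Theta_n$, the variable $Z(d)$ is asymptotically standard normal,*
$$\frac{\tilde p(d)}{p(d)}=\exp\{tZ(d)-t^2/2\}+o_p(1),\qquad\text{and}\qquad \mathrm{TV}(\tilde p,p)=2\Phi(t/2)-1+o(1).$$

**Remark 1.** If $t\to0$, every statistic has asymptotically the same law at $\tilde z$ as at $d$. This includes the maximum likelihood estimator, likelihood ratio tests of growing dimension and simultaneous confidence sets. In particular, the extra variance term in Theorem 2(ii) of Wang et al. (2020), which is present even for fixed $\epsilon$, disappears after balancing. If $t$ has a positive limit, Le Cam's third lemma shows that $Z(\tilde z)$ is approximately $N(t,1)$. A goodness-of-fit test based on $Z$ then has the wrong level.

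### 3.3 Optimality among all mechanisms

Define
$$\sigma_m^2=\frac1{2\sinh^2(\epsilon/(4m))},\qquad t_m=\frac{\sigma_m^2}{\sqrt n\,\gamma_n},\qquad H_m=2\Phi(t_m/2)-1 .$$
Here $\sigma_m^2$ is the discrete Laplace variance at $\lambda=e^{-\epsilon/(2m)}$.

**Theorem 2.** *Fix $m\in\{1,\dots,q-1\}$.*

*(i) If $m=q-1$ or $\sqrt n\rho^m\to0$, then $Q_m$ satisfies*
$$\sup_{\theta\in\Theta_n}\mathrm{TV}\big(\mathrm{Law}_\theta(A^*),\mathbb P_\theta\big)\le H_m+o(1).$$

*(ii) If $\sqrt n\rho^{m-1}\to\infty$, then $\Delta_n\ge H_m-o(1)$. This always applies to $m=1$.*

*(iii) If $\sqrt n\rho\to\infty$, then $\Delta_n^{\rm deg}=H_{q-1}+o(1)$.*

**Corollary 1.** *At every density with $D/\log n\to\infty$,*
$$\Delta_n\to0\iff \frac{D\sinh^2(\epsilon/4)}{\sqrt n}\to\infty,\qquad \Delta_n\to1\iff \frac{D\sinh^2(\epsilon/4)}{\sqrt n}\to0 .$$

**Corollary 2.** *Let $D=n^a$ with $0<a\le1$, and suppose that $a\ne1-1/(2k)$ for $k=1,\dots,q-2$. Put*
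$$m=\min\Big\{q-1,\Big\lceil\frac1{2(1-a)}\Big\rceil\Big\},$$
*with $m=q-1$ when $a=1$. Then*
$$\Delta_n=2\Phi\!\left(\frac{1}{4\sqrt n\,\gamma_n\sinh^2(\epsilon/(4m))}\right)-1+o(1),$$
*and $Q_m$ attains this value. For $q=2$ the formula holds with $m=1$ whenever $D/\log n\to\infty$.*

**Remark 2.** For bounded parameters,
$$\Delta_n=2\Phi\!\left(\frac{4(q-1)^2}{\gamma_n\epsilon^2\sqrt n}\right)-1+o(1).$$
The threshold is therefore $n^{-1/4}$, far above the scale $n^{-1/2}$ at which the noise matches the sampling error of one degree. For fixed $\epsilon$, the loss vanishes exactly when $D\gg\sqrt n$. For $D=n^a$ with $a<1/2$, it passes from one to zero in a window of bounded width around $\epsilon=(1-2a)\log n$.

**Remark 3.** With five weight levels, the optimal $m$ is $1,2,3,4$ for $a$ in $(0,\frac12)$, $(\frac12,\frac34)$, $(\frac34,\frac56)$, $(\frac56,1]$ respectively. When $a>1/2$ and $m<q-1$, part (iii) shows that no mechanism based on the sufficient statistic alone is optimal in the critical window. The best such mechanism needs a budget larger by the factor $(q-1)/m$.

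## 4 Numerical illustration

The table evaluates the formula of Theorem 1 for the unclipped release with $q=3$ and $\theta=0$. The entries are values of the limit formula and are not simulation results. Each cell gives $\sigma^2/v_r$, the relative increase in the variance of one degree, followed by $2\Phi(t/2)-1$.

| | $n=100$ | $n=200$ | $n=10^4$ |
|---|---|---|---|
| $\epsilon=3$ | 5.1% / 0.20 | 2.6% / 0.14 | 0.05% / 0.02 |
| $\epsilon=2$ | 11.9% / 0.45 | 5.9% / 0.32 | 0.12% / 0.05 |

Noise that barely affects one coordinate can thus change the joint law substantially.

## 5 Discussion

We have determined when an edge-private release is as informative as a weighted directed network, and how much is lost in the critical window. The lower bounds apply to mechanisms that see the entire network, and they are not improved by allowing $\delta=o(\min\{\epsilon,1\})$.

Three questions remain. First, at the densities $\rho\asymp n^{-1/(2k)}$ with $k\le q-2$, we obtain the threshold but only the bounds $H_k-o(1)\le\Delta_n\le H_{k+1}+o(1)$. Second, the common level of the parameters may diverge, but their spread is assumed bounded. Third, we have not studied the computational cost of Step 4. That step is unnecessary for procedures based on the bi-degree sequence, which can use $\tilde z$ directly.

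## 6 Proofs

Constants $c,C$ depend only on $q$, $B$ and the constants fixed in the statement at hand, and $n$ is large. We argue along an arbitrary sequence $\theta\in\Theta_n$, which gives uniformity.

We write $|\cdot|_2$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm of a function on $\mathbb Z^{2n}$. Let $\mathbf 1_r$ be the $r$th unit vector, and put
$$b_{ij}=\mathbf 1_i+\mathbf 1_{n+j},\qquad (T_yf)(x)=f(x-y),\qquad T_{ij}=T_{b_{ij}},\qquad \xi_r=\frac{d_r-\mu_r}{v_r}.$$
On $\Theta_n$ we have $\mathbb P(a_{ij}=k)\asymp\rho^k$, $|\gamma'|\le C\rho$, $v_r\asymp D$ and $\Lambda\asymp n/D^2$. Rosenthal's inequality gives $\|\xi_r\|_{L^k}\le C_kD^{-1/2}$. The degrees on one side are independent, so $\mathbb EZ(d)^2\le C$. Finally, $e^{-cD}$ is smaller than every power of $1/n$.

### 6.1 Preliminaries

#### 6.1.1 Ratios of point probabilities

**Lemma 1.** *Let $Y$ be a sum of $L$ independent variables. Suppose each is supported on between $2$ and $q$ consecutive integers, with all atoms bounded below by a fixed constant. Let $f,\bar y,V$ be the mass function, mean and variance of $Y$. For $L\ge C$ and integers $y,k$ with $|y-\bar y|\le cL$ and $|k|\le\sqrt L$, put $g=(y-\bar y)/V$ and $x=|y-\bar y|/\sqrt L$. Then*
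$$\frac{f(y-k)}{f(y)}=1+k(g+g_1)+\frac{k^2}2\Big(g^2-\frac1V\Big)+O\big(|k|^3L^{-3/2}e^{Cx}\big),$$
*where $g_1=O(e^{Cx}/L)$ does not depend on $k$.*

*Proof.* Tilt $f$ by $e^{\vartheta Y}$ with $|\vartheta|\le1$, and call the result $f_\vartheta$. Its variance $V_\vartheta$ is of order $L$ and has derivative $O(L)$. We can therefore choose $\vartheta$ so that $f_\vartheta$ has mean $y$, and then
$$\vartheta=O(xL^{-1/2}),\qquad \vartheta=g+O(x^2/L),\qquad V_\vartheta^{-1}=V^{-1}+O(xL^{-3/2}).$$

Let $\varphi$ be the characteristic function of $Y-y$ under the tilt. On $[-\pi,\pi]$, each centered factor has modulus at most $e^{-cs^2}$. It differs by $O(|s|^3)$ from the Gaussian factor with the same variance. Telescoping gives
$$|\varphi(s)|\le e^{-cLs^2},\qquad |\varphi(s)-e^{-V_\vartheta s^2/2}|\le CL|s|^3e^{-cLs^2}.$$
Expand $e^{isk}$ to second order in $2\pi f_\vartheta(y-k)=\int_{-\pi}^\pi\varphi(s)e^{isk}ds$. This yields
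$$\frac{f_\vartheta(y-k)}{f_\vartheta(y)}=1+kg_2-\frac{k^2}{2V_\vartheta}+O(|k|^3L^{-3/2}),$$
where $g_2=O(1/L)$ does not depend on $k$. The required ratio equals this one times $e^{\vartheta k}$. Expanding the exponential, with $|\vartheta k|\le Cx$, finishes the proof. ∎

#### 6.1.2 Moving weight between two nodes

We condition on the column sums of two rows, as in samplers for matrices with fixed margins [Verhelst (2008)]. The next lemma also holds with rows and columns exchanged.

**Lemma 2.** *Let $r\ne r'$ be rows, and let $J$ be a set of at least $c_0n$ columns other than $r,r'$. Let $W$ be the bi-degree sequence of the entries in $\{r,r'\}\times J$. For $|k|\le D^{1/3}$ there is a function $\ell^k$ of these entries such that, for all $|\phi|\le1$,*
$$\big|\mathbb E[\ell^k\phi(W)]-\mathbb E\phi(W+k\mathbf 1_r-k\mathbf 1_{r'})\big|\le n^{-10},\qquad \|\ell^k-1\|_{L^4}\le \frac{C|k|}{\sqrt D}.\tag{1}$$
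*If $J$ contains all columns other than $r,r'$, and $\omega=|\theta_r-\theta_{r'}|+D^{-1/6}$, then*
$$\|\ell^k-1-k(\xi_r-\xi_{r'})\|_{L^2}\le C|k|\omega/\sqrt D,\tag{2}$$
$$\big\|\ell^k+\ell^{-k}-2-k^2\{(\xi_r-\xi_{r'})^2-v_r^{-1}-v_{r'}^{-1}\}\big\|_{L^2}\le Ck^2\omega/D.\tag{3}$$

*Proof.* Condition on $s_j=a_{rj}+a_{r'j}$ for $j\in J$. Then $W$ is a fixed vector plus $Y(\mathbf 1_r-\mathbf 1_{r'})$, where $Y=\sum_{j\in J}a_{rj}$. The summands are conditionally independent, with probabilities proportional to $e^{a(\theta_r-\theta_{r'})}$ on an interval. A summand is nondegenerate when $0<s_j<2(q-1)$, an event with probability of order $\rho$. So the number $L$ of nondegenerate summands lies in $[cD,CD]$, except with probability $Ce^{-cD}$.

Use the notation of Lemma 1 for the conditional law of $Y$, with $y=Y$. Let $E$ be the event that $L\in[cD,CD]$ and $|Y-\bar y|\le cL$. Put $\ell^k=f(Y-k)/f(Y)$ on $E$ and $\ell^k=1$ otherwise.

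By Hoeffding's inequality, both $Y$ and $Y+k$ lie within $cL$ of $\bar y$, except with probability $Ce^{-cD}$. This proves the first bound in (1). The same inequality shows that $e^{Cx}\mathbf 1_E$ has bounded moments of every order. Lemma 1 then gives the second bound.

For (2) and (3), note that the conditional law of $a_{rj}$ is symmetric about $s_j/2$ when $\theta_r=\theta_{r'}$. Hence
$$|\mathbb E(a_{rj}\mid s_j)-s_j/2|\le C|\theta_r-\theta_{r'}|\,\mathbf 1\{s_j>0\}.$$
Also $v_{r'}=v_r(1+O(\omega))$. The variable $Y-\bar y$ is a sum of independent centered terms. Rosenthal's inequality gives, in every fixed moment norm,
$$Y-\bar y=\tfrac12v_r(\xi_r-\xi_{r'})+O(\omega\sqrt D).$$
It follows that $\mathbb EV=\mathbb E(Y-\bar y)^2=v_r/2+O(\omega D)$. Moreover, $V=\sum_j\operatorname{Var}(a_{rj}\mid s_j)$ differs from its mean by $O(\sqrt D)$ in these norms. On $E$ we have $V\ge cD$, so there
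$$g=\xi_r-\xi_{r'}+O(\omega/\sqrt D),\qquad V^{-1}=v_r^{-1}+v_{r'}^{-1}+O(\omega/D)$$
in every fixed moment norm.

Substitute these into Lemma 1 and use $|k|/\sqrt D\le\omega$. The term $kg_1$ cancels in (3), and the event $E^c$ contributes a negligible amount. ∎

#### 6.1.3 Smoothing estimates

Fix $c_0>0$. A set of entries is *rich* if any two rows have at least $c_0n$ columns in which both entries belong to the set, and likewise for any two columns.

A *seed* is the law of the bi-degree sequence of independent Bernoulli$(\rho/(1+\rho))$ weights on a rich set. Lemma 2, with $q=2$, applies to these weights. A law is *$j$-smooth* if it is the convolution of $j$ seeds and one further probability law.

**Lemma 3.** *Let $p$ be $2$-smooth in (a), $3$-smooth in (b) and (c), and $6$-smooth in (d).*

*(a) Let $y_l=k_l(\mathbf 1_{r_l}-\mathbf 1_{r'_l})+k'_l(\mathbf 1_{s_l}-\mathbf 1_{s'_l})$ with $|k_l|,|k_l'|\le k\le D^{1/3}$. Suppose that all $r_l,r_l'$ lie on one side and that all $s_l,s_l'$ lie on one side. Given real numbers $c_l$, let the load $\Gamma_r$ be the sum of $|c_l|$ over the $l$ with $r\in\{r_l,r_l',s_l,s_l'\}$. Then*
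$$\Big\|\sum_lc_l(T_{y_l}-1)p\Big\|_1\le Ck|\Gamma|_2/\sqrt D .$$

*(b) A jump of size $k$ is a vector $k\mathbf 1_R$, where $R$ is a random coordinate on a given side with point probabilities at most $M/n$. Let $\nu$ be the law of a balanced sum of independent jumps, with sizes $1\le|k_l|\le D^{1/3}$. Then*
$$\|\nu*p-p\|_1\le C_M(nD)^{-1/2}\sum_l|k_l|\log(2|k_l|).$$

*(c) Let $0\le k\le q$, and let $\Gamma$ be the vector of row and column sums of $(|c_{ij}|)$. Then*
$$\Big\|\sum_{i\ne j}c_{ij}(T_{ij}^k-1)p\Big\|_1\le \frac{C|\Gamma|_2}{\sqrt D}\le C\rho^{-1/2}\Big(\sum c_{ij}^2\Big)^{1/2}.$$

*(d) For $0\le k<q$,*
$$\Big\|\sum_{i\ne j}c_{ij}T_{ij}^k(T_{ij}-1)^2p\Big\|_1\le \frac{Cn^{3/2}}D\max|c_{ij}| .$$

*Proof.* (a) Apply Lemma 2 to the first part of $y_l$ in the first seed, and to the second part in the second seed. Call the resulting functions $\ell_l$ and $\ell_l'$, taking them to be $1$ for a zero shift. By (1), the left side is at most
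$$\mathbb E\Big|\sum_lc_l(\ell_l\ell_l'-1)\Big|+Cn^{-10}\sum_l|c_l| .$$
Each $\ell_l\ell_l'-1$ has mean $O(n^{-10})$ and $L^2$ norm at most $Ck/\sqrt D$. Terms with no common coordinate are independent. The variance of the sum is therefore at most $Ck^2|\Gamma|_2^2/D$. Since $\sum|c_l|\le\sqrt{2n}\,|\Gamma|_2$, the remaining terms are absorbed.

(b) Call $\|\nu*p-p\|_1$ the *cost* of $\nu$. Convolution is an $\ell_1$ contraction, so
$$|\mathrm{cost}(\nu*\nu')-\mathrm{cost}(\nu)|\le\mathrm{cost}(\nu').$$
Apply (a) with the $c_l$ equal to probabilities. Two jumps of sizes $k,-k$ on one side then cost at most $C_M|k|/\sqrt{nD}$. So do three jumps of sizes $k,-k_1,-k_2$ on one side, where $k=k_1+k_2$ and $k_1,k_2$ have the sign of $k$.

Adjoin the pairs $(k_1,-k_1)$ and $(k_2,-k_2)$, and remove the triple. This replaces a jump of size $k$ by jumps of sizes $k_1,k_2$, and changes the cost by at most $C_M|k|/\sqrt{nD}$. Repeated halving reduces all jumps to unit size, within the claimed bound.

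A balanced collection of unit jumps splits into pairs with opposite signs on one side and pairs with equal signs on opposite sides. The first kind has been treated. A negative pair of the second kind, together with a positive one, forms two pairs of the first kind. It remains to bound the cost of a positive pair $y=\mathbf 1_R+\mathbf 1_{R'}$.

Let $X\sim p$. Suppose the third seed has $N_0\asymp n^2$ entries, of which $N$ equal one. Delete one of these $N$ uniformly, at position $(I,J)$. Apart from the negligible event $N=0$, the modified weights have density $\rho(N_0-N)/(N+1)$ with respect to the original ones. Since $N$ is binomial, this density is within $C/\sqrt{nD}$ of $1$ in $L^1$. Thus the laws of $X+y$ and $X+y-b_{IJ}$ are within $C/\sqrt{nD}$.

Now condition on the weights of the third seed. Except with probability $n^{-10}$, every row and column contains at most $CD$ ones, and $N\ge cnD$. The shift $y-b_{IJ}$ then has the form in (a), with loads at most $C_M/n$. So the laws of $X+y-b_{IJ}$ and $X$ are within $C_M/\sqrt{nD}$.

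(c) Let $U$ be convolution with the law of $-kb_{IJ}$, where $I,J$ are independent and uniform. Write
$$T_{ij}^k-1=(T_{ij}^kU-1)+T_{ij}^k(1-U).$$
Apply (a) to the sum of the first terms, whose loads are at most $\Gamma_r+n^{-1}\sum|c_{ij}|$. Apply (b) to each second term. Since $\sum|c_{ij}|\le\sqrt n\,|\Gamma|_2$, the first inequality follows. The second is the Cauchy–Schwarz inequality.

(d) Write $p=p'*p''$ with both factors $3$-smooth. Split the entries into $n-1$ cyclic diagonals. On one diagonal, indexed by its rows $i$, put
$$f_i=T_{ij}^k(T_{ij}-1)p',\qquad g_i=(T_{ij}-1)p''.$$
By (c), both $\|\sum x_if_i\|_1$ and $\|\sum x_ig_i\|_1$ are at most $C|x|_2/\sqrt D$ for every real vector $x$. Let $s_i$ be independent random signs. For $|c_i|\le1$, Khintchine's inequality gives
$$\Big\|\sum_ic_if_i*g_i\Big\|_1\le\sum_y\Big\|\sum_ic_ig_i(y)f_i\Big\|_1\le\frac C{\sqrt D}\sum_y\Big(\sum_ig_i(y)^2\Big)^{1/2}\le\frac C{\sqrt D}\,\mathbb E\Big\|\sum_is_ig_i\Big\|_1\le\frac{C\sqrt n}D .$$
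Sum over the diagonals. ∎

To apply Lemma 3 we extract Bernoulli parts, in the manner of McDonald (1979). Suppose the weights are independent, and that each takes the value $0$ with probability at least $c$ and the value $1$ with probability at least $c\rho$. For a small constant $c_1$, they can be generated by the following *labelling*.

Each entry independently receives one of the labels $1,\dots,6$ or "blank", each with probability $c_1$, and otherwise receives the label "other". Entries labelled $1,\dots,6$ are Bernoulli$(\rho/(1+\rho))$. Blank entries are zero. The other entries follow the residual law.

By Hoeffding's inequality, the six numbered classes are rich except with probability $e^{-cn}$. In that case, given the labels and the weights labelled "other", the law of the bi-degree sequence is $6$-smooth.

#### 6.1.4 A variance inequality

The proof uses the sign-change argument of Karlin and Novikoff (1963).

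**Lemma 4.** *Let $h>0$, and let $\nu_1,\nu_2$ be laws on $\mathbb Z$ with finite variances. Suppose that*
$$\nu_1(x+s)\nu_2(y+s)\ge e^{-h}\nu_1(x)\nu_2(y)\qquad\text{for all }x,y\in\mathbb Z,\ s=\pm1 .$$
*Then $\operatorname{Var}\nu_1+\operatorname{Var}\nu_2\ge1/\sinh^2(h/4)$.*

*Proof.* The hypothesis forces both laws to be positive everywhere. Define
$$e^{-a_i}=\inf_x\frac{\nu_i(x+1)}{\nu_i(x)},\qquad e^{-a_i'}=\inf_x\frac{\nu_i(x-1)}{\nu_i(x)}.$$
The four exponents are positive, and $a_1+a_2\le h$ and $a_1'+a_2'\le h$.

Fix $i$. Let $g_k$ be the law proportional to $e^{-a_i(x-k)}$ for $x\ge k$ and to $e^{-a_i'(k-x)}$ for $x\le k$. It is a shifted difference of independent geometric variables. Its variance is $\psi(a_i)+\psi(a_i')$, where
$$\psi(a)=\sum_{j\ge1}je^{-ja}=\frac1{4\sinh^2(a/2)}.$$
Choose $k$ and a mixture $g$ of $g_k$ and $g_{k+1}$ with the same mean as $\nu_i$. The ratio $\nu_i/g$ is nonincreasing on $x\le k$ and nondecreasing on $x\ge k+1$. So $\{\nu_i<g\}$ is an interval.

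Equality of masses and means excludes an unbounded interval. If the interval is empty, then $\nu_i=g$. If it is $[x_1,x_2]$, then
$$\sum_x(x-x_1)(x-x_2)(\nu_i(x)-g(x))\ge0 .$$
In both cases $\operatorname{Var}\nu_i\ge\operatorname{Var}g\ge\psi(a_i)+\psi(a_i')$. Since $\psi$ is convex and decreasing, the two variances sum to at least $4\psi(h/2)$. ∎

### 6.2 Proofs for Theorem 1

Fix an integer $K$. Sort each side by $\theta_r$ and cut it into $K$ consecutive blocks of nearly equal size. For a block $I$, let $\omega_I$ be $D^{-1/6}$ plus the range of $\theta_r$ over $I$. Then $\sum_I\omega_I\le4B+o(1)$. Constants do not depend on $K$ unless indicated.

*Step 1: pairing the noise.* The discrete Laplace law is compound Poisson, with jumps $\pm k$ each at rate $\pi_k=\lambda^k/k$. Thus $e$ consists of $N_{I,k}$ jumps of size $k$ at uniform positions in $I$, for each block $I$ and each $k\ne0$. The counts are independent Poisson variables with means $|I|\pi_{|k|}$.

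Since $\sigma^2\le CD/\sqrt n\le C\sqrt D$, we have $(1-\lambda)^{-1}\le CD^{1/4}$. Put $k_n=\lfloor D^{1/3}\rfloor$. If $D\le n^{1/4}$, then $\lambda\le Cn^{-1/4}$. If $D>n^{1/4}$, then $\lambda^{k_n}\le\exp(-cn^{1/48})$. In both cases $\lambda^{k_n}$ is smaller than every power of $1/n$. We may therefore discard jumps with $|k|>k_n$ and take $\sigma^2=2\sum_{k\le k_n}k^2\pi_k$. This changes $\tilde p$ and $t$ by $o(1)$.

Let $\bar e$ consist, for each $I$ and $1\le k\le k_n$, of $N_{I,k}$ paired jumps $k(\mathbf 1_R-\mathbf 1_{R'})$, with $R,R'$ independent and uniform in $I$. Given the counts, both $\tilde z-d$ and $\bar e$ consist of $\min\{N_{I,k},N_{I,-k}\}$ such pairs and a balanced remainder of independent jumps. The remainder of $\tilde z-d$ includes the balancing jumps, which number at most $\sum_{I,k}k|N_{I,k}-N_{I,-k}|$.

Apply the labelling and Lemma 3(b) to both remainders. The laws of $\tilde z$ and $d+\bar e$ differ in $\ell_1$ by at most $o(1)$ plus
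$$\frac{C_K}{\sqrt{nD}}\sum_k\sqrt{n\pi_k}\,k\log(2k)\le\frac{C_K}{\sqrt D}\sum_k\lambda^{k/2}k^{3/4}\le\frac{C_K}{\sqrt D\,(1-\lambda)^{7/4}}\le C_KD^{-1/16}.$$
Hence
$$\|\tilde p-e^{\mathcal G}p\|_1\to0,\qquad \mathcal G={\sum}^*(T_y-1).\tag{4}$$
Here $\sum^*$ runs over blocks $I$, sizes $1\le k\le k_n$ and ordered pairs $r\ne r'$ in $I$, with weight $\pi_k/|I|$ and shift $y=k(\mathbf 1_r-\mathbf 1_{r'})$.

*Step 2: the generator.* We claim that if $g,g',g''$ are bounded by one, then
$$\big\|\mathcal G(g(Z)p)-t\{Zg(Z)-g'(Z)\}p\big\|_1\le CK^{-1/2}+o(1),\tag{5}$$
uniformly in $g$.

For $r<r'$, take $\ell^{\pm k}$ from Lemma 2 with $J$ maximal, and use them as $\ell_y$ for $y=\pm k(\mathbf 1_r-\mathbf 1_{r'})$. Write $Z=Z(d)$ and
$$Z_y=Z(d-y)-Z=\frac{-2k(\xi_r/v_r-\xi_{r'}/v_{r'})+k^2(v_r^{-2}+v_{r'}^{-2})}{\sqrt{2\Lambda}}.$$
Then $\|Z_y\|_{L^4}\le Ck/\sqrt{nD}$. The total weight of $\sum^*$ is $O(n^{3/2})$. By (1), the left side of (5) is at most $o(1)$ plus
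$$\mathbb E\Big|{\sum}^*\{g(Z+Z_y)\ell_y-g(Z)\}-t\{Zg(Z)-g'(Z)\}\Big|.$$
Expand $g$ to first order. The remainder has expectation at most $\sum^*\mathbb E(Z_y^2|\ell_y|)\le C\sigma^2/D=o(1)$. It therefore suffices to prove, with $L^1$ errors at most $CK^{-1/2}+o(1)$, that
$${\sum}^*(\ell_y-1)\approx tZ,\qquad {\sum}^*Z_y\ell_y\approx-t .\tag{6}$$

For the first sum, group the two orders of each pair and apply (3). The main terms give
$$\sum_I\frac{\sigma^2}{2|I|}\sum_{r<r'\in I}\{(\xi_r-\xi_{r'})^2-v_r^{-1}-v_{r'}^{-1}\}=tZ-\sum_I\frac{\sigma^2}{2|I|}\Big\{\Big(\sum_{r\in I}\xi_r\Big)^2-\sum_{r\in I}v_r^{-1}\Big\}.$$
The last sum is $O(K\sigma^2/D)=o(1)$ in $L^1$.

The errors in (3) have mean $O(n^{-10})$, and they are independent for disjoint pairs in a block. For fixed $I$ and $k$, their sum thus has $L^2$ norm at most $C|I|^{3/2}k^2\omega_I/D$. Their total contribution is at most
$$C\sum_I\sigma^2|I|^{1/2}\omega_I/D\le CK^{-1/2}+o(1).$$

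For the second sum in (6), replace $\ell_y$ by $1+k(\xi_r-\xi_{r'})$. By (2), this costs at most $C\sum_I|I|\sigma^2\omega_I/(D\sqrt n)\le C/K+o(1)$. Terms that change sign when $r$ and $r'$ are exchanged cancel, leaving
$$\frac{\sigma^2}{\sqrt{2\Lambda}}\sum_I\frac1{|I|}\sum_{r<r'\in I}\big\{v_r^{-2}+v_{r'}^{-2}-2(\xi_r/v_r-\xi_{r'}/v_{r'})(\xi_r-\xi_{r'})\big\}.$$
Each brace has mean $-(v_r^{-2}+v_{r'}^{-2})$ and $L^2$ norm $O(D^{-2})$. The whole expression therefore has mean $-t(1+O(K/n))$. By the independence of disjoint pairs within a block, its standard deviation is $O(K\sigma^2/D)$. This proves (6) and hence (5).

*Step 3: normality.* The law of $Z$ does not involve the noise, so for this step choose $\lambda$ with $t=1$. The function $\mathcal G(g(Z)p)$ has total sum zero. Letting $n\to\infty$ and then $K\to\infty$ in (5) gives
$$\mathbb E\{Zg(Z)-g'(Z)\}\to0,$$
which is the identity of Stein (1972). Take $g$ to be a sine or a cosine, and use $\mathbb EZ^2\le C$. The characteristic function of every subsequential limit satisfies $\varphi'(s)=-s\varphi(s)$. Thus $Z$ is asymptotically standard normal.

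*Step 4: the likelihood ratio.* Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ on $[-M,M]$. For $0\le s\le1$, put
$$g_s(x)=\chi(x-st)\exp(stx-s^2t^2/2).$$
Then $\partial_sg_s=t(xg_s-g_s')$, and $g_s,g_s',g_s''$ are bounded by a constant $C_M$.

Differentiate $e^{(1-s)\mathcal G}(g_s(Z)p)$ in $s$. Since $e^{(1-s)\mathcal G}$ is an $\ell_1$ contraction, (5) gives
$$\|e^{\mathcal G}(g_0(Z)p)-g_1(Z)p\|_1\le C_MK^{-1/2}+o(1).$$
Also $\|p-g_0(Z)p\|_1\le C/M^2$. Combining these with (4) and letting $K\to\infty$, we obtain
$$\limsup_n\|\tilde p-g_1(Z)p\|_1\le C/M^2 .$$
Letting $M\to\infty$ proves the expansion of $\tilde p(d)/p(d)$.

Finally, $\mathrm{TV}(\tilde p,p)=\mathbb E(1-\tilde p(d)/p(d))_+$. For a standard normal $N$ we have $\mathbb E(1-e^{tN-t^2/2})_+=2\Phi(t/2)-1$. Bounded convergence completes the proof. ∎

### 6.3 Proofs for Theorem 2

We first show that clipping and restoring has a negligible effect.

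**Lemma 5.** *Suppose that $m<q-1$, $\sqrt n\rho^m\to0$ and $\epsilon'=D^{-1/2}$. Then $\mathrm{TV}(\mathrm{Law}(w),\mathrm{Law}(d))\to0$.*

*Proof.* We have $\kappa,|\kappa'|\le C\rho^{m+1}$ on the parameter range. In particular, $\kappa\le1/2$.

*The pilot estimate.* The vector $2z'$ has mean $\mu(\theta)$ and coordinate variances $O(D)$. Hence $\mathbb E|\mu(\hat\theta)-\mu(\theta)|_2^2\le CnD$. Let $x$ be the projection of $\hat\theta-\theta$ on the balanced vectors, and put
$$W=\sum_{i\ne j}(\hat\eta_{ij}-\eta_{ij})^2=\sum_{i\ne j}(x_i+x_{n+j})^2\ge(n-2)|x|_2^2 .$$
The mean of a weight has derivative at least $\gamma_n$, so $\gamma_nW\le\langle\mu(\hat\theta)-\mu(\theta),x\rangle$. It follows that $\mathbb EW\le Cn/\rho$.

*Replacing $\hat\theta$ by $\theta$.* Apply the labelling to the clipped weights outside the pilot set. Condition on the pilot set, its weights, the pilot noise, the labels and the weights labelled "other". Then $\hat\theta$ is fixed. Except with probability $e^{-cn}$, the conditional law $p_0$ of $d(A\wedge m)$ is $6$-smooth.

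Let $\zeta^s$ have independent Bernoulli entries with means $\kappa^s_{ij}=(1-s)\kappa(\eta_{ij})+s\kappa(\hat\eta_{ij})$. The derivative in $s$ of the conditional law of $d(A\wedge m)+d(\zeta^s)$ is
$$\mathbb E_{\zeta^s}\Big[T_{d(\zeta^s)}\sum_{i\ne j}\{\kappa(\hat\eta_{ij})-\kappa(\eta_{ij})\}\frac{1-\zeta_{ij}^s}{1-\kappa^s_{ij}}(T_{ij}-1)p_0\Big].$$
By Lemma 3(c), its norm is at most $C\rho^{m+1/2}\sqrt W$. Integrating and averaging, the laws of $w$ and $d(A\wedge m)+d(\zeta^0)$ differ by at most $C\sqrt n\rho^m+o(1)$.

*Comparison with the true weights.* The variables $a_{ij}$ and $(a_{ij}\wedge m)+\zeta^0_{ij}$ take values in $\{0,\dots,q-1\}$ and have equal means. Their laws differ by $O(\rho^{m+1})$. The second generating polynomial minus the first is therefore
$$\sum_{k\le q-3}c_{ijk}x^k(x-1)^2,\qquad |c_{ijk}|\le C\rho^{m+1}.$$

Let $p_s$ be the law of the bi-degree sequence when each entry independently follows the second law with probability $s$ and the first law otherwise. Let $p_s^{ij}$ be the same law with entry $(i,j)$ set to zero. Then
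$$\partial_sp_s=\sum_k\sum_{i\ne j}c_{ijk}T_{ij}^k(T_{ij}-1)^2p_s^{ij}.$$
Apply the labelling to these entries, and let $\hat p_s$ be the resulting conditional law. We have
$$p_s^{ij}=c_1^{-1}\,\mathbb E\big[\mathbf 1\{(i,j)\text{ is blank}\}\,\hat p_s\big].$$
Lemma 3(d), used inside the expectation, gives
$$\|\partial_sp_s\|_1\le C\rho^{m+1}n^{3/2}/D+Cn^2e^{-cn}=C\sqrt n\rho^m+o(1).$$
Integration over $s$ completes the proof. ∎

*Proof of Theorem 2(i).* There is nothing to prove along subsequences with $t_m\to\infty$, so assume that $t_m$ is bounded. Then $\sinh^2(\epsilon/(4m))\ge c\sqrt n/D$, which implies $D^{-1/2}=o(\min\{\epsilon,1\})$. The noise in Step 2 consequently has variance $(1+o(1))\sigma_m^2$.

Since $w$ is balanced, Steps 2 and 3 add a vector independent of $w$. By Lemma 5 we may replace $w$ by $d$. Theorem 1 then applies, and $v_r\ge(n-1)\gamma_n$ gives $t\le(1+o(1))t_m$. Step 4 cannot increase total variation, and it produces exactly $\mathbb P_\theta$ when applied to $d$. ∎

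For the lower bounds, fix a sequence of private mechanisms and put $d^*=d(A^*)$ and $u=d^*-d$. For part (iii), take $m=q-1$ and assume that the mechanisms depend only on $d$.

Pass to a subsequence along which $t_m$ converges in $[0,\infty]$. If the limit is zero there is nothing to prove. Otherwise fix a positive $t$ below the limit, and increase $\epsilon$ until $t_m=t$. The mechanisms remain private. It suffices to prove the lower bound $2\Phi(t/2)-1-o(1)$ when
$$\sigma_m^2=t\sqrt n\gamma_n\asymp\sqrt n\rho=D/\sqrt n .\tag{7}$$
We may also assume that $\epsilon\to\epsilon_0\in[0,\infty]$. If $\epsilon_0>0$, then $\sqrt n\rho$ is bounded, so we are in part (ii) with $m=1$.

**Lemma 6.** *In this setting, for every $\tau\in(0,1)$, uniformly in $\theta$,*
$$\mathbb P_\theta\Big(|u|_2^2\le(1-\tau)2n\sigma_m^2,\ \ \Big|\sum_ru_r\Big|\le\sqrt nD^{3/4}\Big)\to0 .$$

*Proof.* If $n\rho^k\ge1$, Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors give
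$$\mathbb E\max_{x,y\in[-1,1]^n}\Big|\frac1{n^2}\sum_{i\ne j}\Big(\frac{\mathbf 1\{a_{ij}=k\}}{\mathbb P(a_{ij}=k)}-1\Big)x_iy_j\Big|\le\frac C{\sqrt{n\rho^k}} .\tag{8}$$

*Case 1: $\epsilon_0<\infty$.* By (7), $\epsilon^2\asymp\sqrt n/D$. Put $x_r=\epsilon u_r/m$. For fixed nonnegative smooth functions $f,g$ with compact support, define
$$R(s)=n^{-2}\sum_{i,j}f(x_i+s)g(x_{n+j}+s).$$
We claim that
$$R(\epsilon)\le e^\epsilon R(0)+o_p(\epsilon),\qquad R(0)\le e^\epsilon R(\epsilon)+o_p(\epsilon).\tag{9}$$

Let $\Psi=\epsilon^{-1}(R(\epsilon)-e^\epsilon R(0))_+$. It is bounded, and it changes by $O(1/n)$ when $u$ changes by $mb_{ij}$. With the output and the other entries fixed, lowering $a_{ij}$ from $m$ to $0$ adds $\epsilon$ to both $x_i$ and $x_{n+j}$. Privacy and the independence of the entries therefore give
$$\mathbb E[\Psi f(x_i+\epsilon)g(x_{n+j}+\epsilon)\mid a_{ij}=m]\le e^\epsilon\,\mathbb E[\Psi f(x_i)g(x_{n+j})\mid a_{ij}=0]+O(\delta+1/n).$$

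Average this over $i\ne j$. The conditioning can be removed at a cost $o(\epsilon)$:

- In part (ii), use (8) with $k=m$ and $k=0$. This suffices because $n\rho^m\epsilon^2\asymp\sqrt n\rho^{m-1}\to\infty$.
- In part (iii), the conditional law of $u$ given $A$ depends only on $d$. Apply the labelling to the entries other than $(i,j)$, and use Lemma 3(c) with one nonzero coefficient. Conditioning on $a_{ij}$ then changes the law of $d$ by $O(D^{-1/2})=o(\epsilon)$.

We obtain $\mathbb E[\Psi R(\epsilon)]\le e^\epsilon\mathbb E[\Psi R(0)]+o(\epsilon)$, which says that $\mathbb E\Psi^2\to0$. This proves the first part of (9). The second follows in the same way, with the roles of $0$ and $m$ exchanged.

Choose a smooth $\phi\ge0$, supported in $[-1,1]$, whose integer translates sum to one. Consider the countably many functions $\phi(\cdot/h-k)$, where $k$ is rational and $h>0$ is rational or equal to $\epsilon_0$.

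Suppose the lemma fails. A diagonal argument gives a subsequence, and realizations of $u$ in the stated event, for which (9) holds with errors $o(\epsilon)$ for every pair of these functions. The empirical laws of $(x_r)$ on the two sides have bounded second moments. Along a further subsequence they converge to laws $\bar\nu_1,\bar\nu_2$, whose second moments sum to at most
$$(1-\tau)\,\epsilon_0^2/\sinh^2(\epsilon_0/4).\tag{10}$$
When $\epsilon_0=0$, this is read as $16(1-\tau)$. Define laws on $\mathbb Z$ by
$$\nu_i(k)=\int\phi(x/h-k)\,\bar\nu_i(dx).$$

If $\epsilon_0>0$, take $h=\epsilon_0$. Then $\bar\nu_i$ is supported on $h\mathbb Z$, and $\nu_i$ is its rescaling. The limit of (9) is the hypothesis of Lemma 4, whose conclusion contradicts (10).

If $\epsilon_0=0$, divide (9) by $\epsilon$. The limit $\bar R$ of $R$ satisfies $|\bar R'(s)|\le\bar R(s)$, first for rational $s$ and then for all $s$ by continuity. Hence $\bar R(\pm h)\ge e^{-h}\bar R(0)$, and Lemma 4 applies for every rational $h>0$. Scaled by $h$, the law $\nu_i$ is a random rounding of $\bar\nu_i$ with error at most $h$. Letting $h\to0$ shows that the second moments of $\bar\nu_1,\bar\nu_2$ sum to at least $16$. This again contradicts (10).

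*Case 2: $\epsilon_0=\infty$.* Put $\lambda=e^{-\epsilon/2}$. Then $\sigma_1^2\sim2\lambda$, and (7) gives $\rho\to0$ and $n\lambda\asymp\sqrt nD$. Let $N$ and $N'$ count the positive and the negative coordinates of $u$. Put
$$E_x=\{N\le x,\ N'\le4n\lambda\}.$$
If $a_{ij}=1$ and $u_i=u_{n+j}=0$, then setting $a_{ij}=0$ raises $N$ by two and leaves $N'$ unchanged. Privacy gives
$$\mathbb P(E_x,\ u_i=u_{n+j}=0\mid a_{ij}=1)\le e^\epsilon\,\mathbb P(E_{x+2},\ u_i=u_{n+j}=1\mid a_{ij}=0)+\delta .$$

Sum over $i\ne j$ and divide by $n^2$. For $0\le x\le2n\lambda$, at most $6n\lambda=o(n)$ coordinates are nonzero on $E_x$. By (8), the left side is at least $\mathbb P(E_x)-o(1)$. On the right side, $\mathbb P(a_{ij}=0)=1-O(\rho)$, and at most $(x+2)^2/4$ pairs contribute. Uniformly in this range of $x$,
$$\mathbb P(E_x)\le(1+o(1))\Big(\frac{x+2}{2n\lambda}\Big)^2\mathbb P(E_{x+2})+o(1).$$
The coefficient is at most $1-\tau/3$ when $x+2\le(1-\tau/3)2n\lambda$. Since $n\lambda\to\infty$, iteration gives $\mathbb P(E_x)\to0$ at $x=(1-2\tau/3)2n\lambda$.

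On the event in the lemma we have $N'\le|u|_2^2\le4n\lambda$, and
$$2N\le\sum_r|u_r|+\sum_ru_r\le|u|_2^2+\sqrt nD^{3/4}\le(1-\tau+o(1))4n\lambda .$$
That event is therefore contained in this $E_x$ for large $n$. ∎

*Proof of Theorem 2(ii) and (iii).* We construct a test that knows $\theta$ and distinguishes $d^*$ from $d$ on average over a prior.

Choose a point of $\Theta_n$ with constant $\alpha_i$ and constant $\beta_j$ at which $\gamma(\eta_{ij})=\gamma_n$. For each coordinate, choose an interval of half-width $D^{-1/4}$ that contains this value and lies in the allowed range. Give the coordinates independent priors on these intervals, with densities obtained by rescaling $(1-x^2)^6$ from $[-1,1]$.

Let $\pi$ be the joint prior density, and put $h=\nabla\log\pi$. On the support of the prior, $v_r=n\gamma_n(1+o(1))$ uniformly. Direct integration gives
$$\mathbb Eh_r^2\le C\sqrt D,\qquad \mathbb E(\partial_rh_r)^2\le CD .$$

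Define
$$S_\theta(x)=\frac{|x-\mu+h|_2^2-\sum_rv_r-|h|_2^2}{2n^{3/2}\gamma_n}.$$
The coefficients of $(d_r-\mu_r)^2-v_r$ in $S_\theta(d)$ and in $Z(d)$ agree up to a uniform factor $1+o(1)$. The covariance matrix of $d$ has nonnegative entries and row sums $2v_r$, so its operator norm is $O(D)$. Thus
$$\mathbb E\langle h,d-\mu\rangle^2\le CnD^{3/2}=o(n^3\gamma_n^2).$$
Using independence within each side, we get $S_\theta(d)-Z(d)\to0$ in $L^2$. By Theorem 1, $S_\theta(d)$ is asymptotically standard normal under the joint law.

Next we integrate by parts in the posterior, as in Diaconis and Ylvisaker (1979). Given $(A,A^*)$, the density of $\theta$ is proportional to $\pi(\theta)\mathbb P_\theta(A)$, because the mechanism does not see $\theta$. This density is $C^2$ with compact support, and its logarithmic gradient is $G=d-\mu+h$.

Let $\bar u=u/|u|_2$, with any fixed unit vector used when $u=0$. This vector is determined by $(A,A^*)$. The second derivative of the posterior density in the direction $\bar u$ integrates to zero. Hence
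$$\mathbb E\langle\bar u,G\rangle^2=\mathbb E\,\bar u^\top\{\operatorname{Cov}_\theta(d)-\operatorname{diag}(\partial_rh_r)\}\bar u\le CD+\mathbb E\max_r|\partial_rh_r|\le C(D+\sqrt{nD}).$$
The right side is $o(\sqrt nD)=o(n\sigma_m^2)$. Moreover,
$$S_\theta(d^*)-S_\theta(d)=\frac{|u|_2\,(|u|_2+2\langle\bar u,G\rangle)}{2n^{3/2}\gamma_n}.$$
By (7), outside an event of vanishing probability, this difference is at least $(1-2\tau)t$ whenever $|u|_2^2>(1-\tau)2n\sigma_m^2$.

Let
$$\mathcal A_\theta=\Big\{x:\ S_\theta(x)\le t/2,\ \ \Big|\sum_r(x_r-\mu_r)\Big|\le\tfrac12\sqrt nD^{3/4}\Big\}.$$
Since $\sum_rd_r$ has variance $O(nD)$ given $\theta$, the vector $d$ satisfies the second condition with probability tending to one. So $\mathbb P(d\in\mathcal A_\theta)\to\Phi(t/2)$.

If both $d$ and $d^*$ satisfy the second condition, then $|\sum_ru_r|\le\sqrt nD^{3/4}$. Lemma 6 now gives
$$\mathbb P(d^*\in\mathcal A_\theta)\le\mathbb P\big(S_\theta(d)\le-t/2+2\tau t\big)+o(1)\to\Phi(-t/2+2\tau t).$$
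The supremum over $\theta$ of the total variation distance is at least $\mathbb P(d\in\mathcal A_\theta)-\mathbb P(d^*\in\mathcal A_\theta)$. Letting $\tau\to0$ proves (ii) and the lower bound in (iii).

The upper bound in (iii) follows from (i), because $Q_{q-1}$ depends only on $d$. ∎

*Proof of the corollaries.* We have $t_1\asymp\sqrt n/(D\sinh^2(\epsilon/4))$, and Theorem 2(ii) gives $\Delta_n\ge H_1-o(1)$. For the upper bounds, pass to subsequences.

If $\sqrt n\rho\to0$, part (i) gives $\Delta_n\le H_1+o(1)$. If $\sqrt n\rho$ is bounded away from zero, use $\Delta_n\le H_{q-1}+o(1)$. In this case $t_{q-1}\le Ct_1$ when $\epsilon$ is bounded, and $t_{q-1}\to0$ when $\epsilon\to\infty$.

Thus $\Delta_n\to0$ when $t_1\to0$, and $\Delta_n$ stays away from one when $t_1$ is bounded. This proves Corollary 1.

The value of $m$ in Corollary 2 satisfies the hypotheses of both (i) and (ii). So does $m=1$ when $q=2$. ∎
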